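# A short convergence proof for a Kellogg-type method for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balani and Beik proposed an iteration for the absolute value equation $Ax-|x|=b$, built from two splittings $A=M_1-N_1=M_2-N_2$ and a parameter $\tau$. Let $\alpha$, $\beta$, and $\delta$ be the 2-norms of $M_1^{-1}N_2$, $M_2^{-1}N_1$, and $M_1^{-1}$. Their main theorem states that the iteration converges and yields a solution when $(1+\beta)\delta+\alpha\beta<1$ and $\tau$ lies in an explicit interval. We prove this theorem in full by summing one scalar inequality. The proof needs no auxiliary lemma, comparison matrix, eigenvalue computation, or case distinction. We also show that the condition on $\alpha,\beta,\delta$ forces $\|A^{-1}\|<1$ and that, under this condition and for $\alpha\notin\{0,1\}$, no larger range of $\tau$ can be guaranteed from these three norms alone.

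**Key words.** Absolute value equation, Iterative methods, Splitting, Convergence, Unique solvability.

**AMS subject classifications.** 65F10, 65H10.

## 1. Introduction

Given $A\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$, the absolute value equation (AVE) asks for a vector $x\in\mathbb{R}^n$ with

$$Ax-|x|=b, \tag{1.1}$$

where the absolute value is taken entry by entry. Mangasarian and Meyer [6] related this problem to linear complementarity and showed that it has exactly one solution when $\|A^{-1}\|<1$.

Motivated by Kellogg-type methods for linear systems [3, 9], Balani and Beik [2] took two splittings $A=M_1-N_1=M_2-N_2$ and parameters $\gamma>0$, $\tau\in\mathbb{R}$, and introduced the iteration

$$
\begin{cases}
x^{(k+1)}=M_1^{-1}\big(N_2y^{(k)}+\gamma z^{(k)}+b\big),\\[2pt]
y^{(k+1)}=M_2^{-1}N_1x^{(k+1)},\\[2pt]
\gamma z^{(k+1)}=\tau\,|x^{(k+1)}+y^{(k+1)}|+(1-\tau)\,|x^{(k)}+y^{(k)}|,
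\end{cases}
\qquad k=0,1,2,\ldots. \tag{1.2}
$$

The sum $x^{(k)}+y^{(k)}$ serves as the approximate solution of (1.1). Their main result [2, Theorem 2.4], restated below as Theorem 2.1, gives convergence under a norm condition on the splittings and an interval condition on $\tau$.

The only earlier proof that we know is the original one. It bounds the increments of the three sequences by a nonnegative $3\times3$ matrix and computes the characteristic polynomial of that matrix. It then applies a root-location lemma [10], whose conditions are checked on three ranges of $\tau$. Li, Chen, and Han [4] and Liu et al. [5] use the same scheme, with $2\times2$ matrices, for other AVE iterations.

Our proof follows only the increments of $x^{(k)}$. The two hypotheses say exactly that the coefficients in a scalar inequality for these increments add up to less than one. Summing that inequality bounds the total length of the sequence, and convergence follows.

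The ingredients have precedents. Increments are used in [2, 4, 5] to avoid assuming that a solution exists. The elimination of $y^{(k)}$ and $z^{(k)}$ appears in [2, Remark 2.7], where it leads to a different, local criterion that presupposes a solution. The closest general result is the theorem of Prešić [8] on multistep iterations whose Lipschitz constants have sum below one. It could be invoked after the elimination, but a direct summation makes it unnecessary. Summing an inequality and absorbing the sum on the left is a standard device, used for example in the finite-length arguments of [1]. Our contribution is the reduction of the theorem to this one step, and the proof relies on none of these references.

Section 2 contains the proof and its consequences for error bounds and solvability. Section 3 gives examples showing that the interval for $\tau$ is sharp when $\|M_1^{-1}N_2\|\notin\{0,1\}$. Section 4 concludes the paper.

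Throughout, $M_1$ and $M_2$ are nonsingular, and $\|\cdot\|$ is the vector or matrix 2-norm. We use the elementary inequality $\big\||v|-|w|\big\|\le\|v-w\|$ and the notation

$$\alpha=\|M_1^{-1}N_2\|,\qquad \beta=\|M_2^{-1}N_1\|,\qquad \delta=\|M_1^{-1}\|,\qquad \sigma=(1+\beta)\delta>0 .$$

## 2. Main results

The following is [2, Theorem 2.4]. The normalization $\gamma z^{(0)}=|x^{(0)}+y^{(0)}|$ made there is not needed.

**Theorem 2.1.** *Suppose that $\sigma+\alpha\beta<1$ and $\tau\in(\phi_1,\phi_2)$, where*

$$\phi_1=\frac12-\frac{1-\alpha\beta}{2\sigma},\qquad \phi_2=\frac12+\frac{1-\alpha\beta}{2\sigma}.$$

*Then, for every initial triple, the iterates (1.2) converge to a limit $(x^*;y^*;z^*)$, and $x^*+y^*$ solves (1.1).*

*Proof.* The hypotheses say that both $1$ and $|2\tau-1|$ are smaller than $(1-\alpha\beta)/\sigma$. Since $|\tau|+|1-\tau|=\max\{1,|2\tau-1|\}$, they are equivalent to

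$$q:=\alpha\beta+\sigma\big(|\tau|+|1-\tau|\big)<1 .$$

Put $u^{(k)}=x^{(k)}+y^{(k)}$ and $d_k=\|x^{(k+1)}-x^{(k)}\|$. For $k\ge1$, the second line of (1.2) gives

$$\|y^{(k+1)}-y^{(k)}\|\le\beta d_k,\qquad\text{hence}\qquad \big\||u^{(k+1)}|-|u^{(k)}|\big\|\le(1+\beta)d_k ,$$

and the other two lines give

$$x^{(k+1)}=M_1^{-1}N_2y^{(k)}+M_1^{-1}\big(\tau|u^{(k)}|+(1-\tau)|u^{(k-1)}|+b\big).$$

Subtracting two consecutive instances of this identity and taking norms, we get

$$d_{k+1}\le\big(\alpha\beta+\sigma|\tau|\big)\,d_k+\sigma|1-\tau|\,d_{k-1},\qquad k\ge2. \tag{2.1}$$

The two coefficients add up to $q$. Summing (2.1) over $k=2,\ldots,m-1$ therefore shows that $s_m=d_1+\cdots+d_m$ satisfies

$$s_m\le d_1+d_2+q\,s_m,\qquad\text{that is,}\qquad s_m\le\frac{d_1+d_2}{1-q},$$

for all $m\ge3$. Thus $\sum_k d_k<\infty$, so $x^{(k)}$ converges. By the last two lines of (1.2), so do $y^{(k)}$ and $z^{(k)}$. In the limit, (1.2) becomes

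$$M_1x^*-N_2y^*=\gamma z^*+b,\qquad M_2y^*-N_1x^*=0,\qquad \gamma z^*=|x^*+y^*|. \tag{2.2}$$

Adding the first two equations gives $A(x^*+y^*)=|x^*+y^*|+b$. ∎

The proof of the main theorem is now complete. The remaining statements are supplements to it.

**Remark 2.2.** Keep the hypotheses of Theorem 2.1. Starting the summation from $d_k$ instead of $d_1$ gives the error bound

$$\|x^*+y^*-u^{(k)}\|\le(1+\beta)\sum_{j\ge k}d_j\le\frac{1+\beta}{1-q}\,(d_k+d_{k+1}),\qquad k\ge1 .$$

The convergence rate implicit in the original proof is also retained. Let $r$ be the positive root of $r^2=(\alpha\beta+\sigma|\tau|)r+\sigma|1-\tau|$. It is the spectral radius of the comparison matrix in [2], and $r<1$ because $q<1$. Induction in (2.1) gives $d_k\le r^k\max\{d_1/r,\,d_2/r^2\}$ for $k\ge1$, so the error is $O(r^k)$.

In [2], uniqueness of the solution of (1.1) is treated as a separate assumption. The next proposition shows that it is automatic under the hypotheses of Theorem 2.1. It is a two-splitting counterpart of [7, Proposition 2.1].

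**Proposition 2.3.** *If $\alpha\beta<1$, then $A$ is nonsingular and $\|A^{-1}\|\le\sigma/(1-\alpha\beta)$. In particular, if $\sigma+\alpha\beta<1$, then $\|A^{-1}\|<1$ and (1.1) has exactly one solution.*

*Proof.* Let $S=M_2^{-1}N_1$. Since $M_2S=N_1$, we have

$$A(I+S)=(M_1-N_1)+(M_2-N_2)S=M_1-N_2S .$$

Consequently, for every $x\in\mathbb{R}^n$,

$$\delta\,\|A(I+S)x\|\ge\|x-M_1^{-1}N_2Sx\|\ge(1-\alpha\beta)\|x\| .$$

Hence $A$ and $I+S$ are nonsingular. Any $u\in\mathbb{R}^n$ can then be written as $(I+S)x$, and

$$\|u\|\le(1+\beta)\|x\|\le\frac{\sigma}{1-\alpha\beta}\,\|Au\| ,$$

which is the stated bound.

If $\sigma+\alpha\beta<1$, then $\|A^{-1}\|<1$, and Theorem 2.1 with $\tau=1$ supplies a solution. Two solutions $u,v$ satisfy $u-v=A^{-1}(|u|-|v|)$. Thus $\|u-v\|\le\|A^{-1}\|\,\|u-v\|$, and so $u=v$. ∎

The other theorem of Balani and Beik [2, Theorem 2.2] asserts unique solvability of the block system (2.2) within a bounded set. It follows from Theorem 2.1, with uniqueness in the whole space.

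**Corollary 2.4.** *Suppose that $\kappa:=\max\{\alpha+\gamma^{-1},\,\beta+\gamma^{-1},\,\gamma\delta\}<1$. Then the system (2.2) has exactly one solution in $\mathbb{R}^{3n}$, and this solution satisfies*

$$\|x^*\|+\|y^*\|+\|z^*\|\le\frac{\delta\|b\|}{1-\kappa}.$$

*Proof.* With $\mu=\max\{\alpha,\beta\}$, we have $\delta<\gamma^{-1}<1-\mu$. Therefore

$$\sigma+\alpha\beta<(1+\mu)(1-\mu)+\mu^2=1,$$

and Theorem 2.1 with $\tau=1$ yields a solution of (2.2). If $(\tilde x;\tilde y;\tilde z)$ is also a solution, subtraction gives $\|x^*-\tilde x\|\le(\alpha\beta+\sigma)\|x^*-\tilde x\|$. Hence $\tilde x=x^*$, and the last two equations of (2.2) give $\tilde y=y^*$ and $\tilde z=z^*$. Finally, (2.2) implies

$$\|x^*\|\le\alpha\|y^*\|+\gamma\delta\|z^*\|+\delta\|b\|,\qquad \|y^*\|\le\beta\|x^*\|,\qquad \|z^*\|\le\gamma^{-1}\big(\|x^*\|+\|y^*\|\big).$$

Adding these inequalities gives the bound. ∎

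## 3. Examples

Numerical experiments with (1.2) can be found in [2]. Here we use exact scalar examples to show that, for $\alpha\notin\{0,1\}$, a finer argument based on $\alpha$, $\beta$, and $\delta$ could not enlarge the range of $\tau$ in Theorem 2.1.

**Proposition 3.1.** *Let $\alpha>0$, $\alpha\ne1$, $\beta\ge0$, and $\delta>0$ satisfy $\sigma+\alpha\beta<1$. Let $\gamma>0$ and $\tau\notin(\phi_1,\phi_2)$. Then there are an AVE with $n=1$, two splittings with these values of $\alpha,\beta,\delta$, and an initial triple with $\gamma z^{(0)}=|x^{(0)}+y^{(0)}|$ such that $x^{(k)}+y^{(k)}$ does not converge.*

*Proof.* Take

$$M_1=\frac1\delta,\qquad M_2=\frac{1-\alpha}{\sigma},\qquad N_1=\beta M_2,\qquad N_2=-\frac{\alpha}{\delta}.$$

These are splittings of $A=(1+\alpha\beta)/\sigma$ with the prescribed norms. Put $t_k=(x^{(k)}+y^{(k)})/(1+\beta)$. For $k\ge1$, we have $t_k=x^{(k)}$, and (1.2) gives

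$$t_{k+1}=g(t_k,t_{k-1})+\delta b,\qquad\text{where}\quad g(s,t)=-\alpha\beta s+\sigma\big(\tau|s|+(1-\tau)|t|\big).$$

Since $\tau\notin(\phi_1,\phi_2)$, the number

$$\theta=\frac{1-\alpha\beta}{\sigma(1-2\tau)}$$

is defined and lies in $[-1,1]$. The points $p_\pm=\theta\pm1$ then satisfy $|p_+|-|p_-|=2\theta$, so

$$g(p_-,p_+)-g(p_+,p_-)=2\alpha\beta+2\sigma(1-2\tau)\theta=2=p_+-p_- .$$

We may therefore define $b$ by

$$\delta b=p_+-g(p_-,p_+)=p_--g(p_+,p_-).$$

As $\alpha\neq0$, we can choose $y^{(0)}$ with $-\alpha y^{(0)}+\sigma|p_-|+\delta b=p_+$. Set $x^{(0)}=(1+\beta)p_--y^{(0)}$ and $\gamma z^{(0)}=(1+\beta)|p_-|$. Then $t_0=p_-$ and $t_1=p_+$. By the choice of $b$, the sequence $t_k$ alternates between these two distinct values. ∎

**Example 3.2.** Consider $6x-|x|=-14$, whose solution is $-2$, with

$$M_1=8,\qquad N_1=2,\qquad M_2=2,\qquad N_2=-4 .$$

Here $\alpha=\tfrac12$, $\beta=1$, and $\delta=\tfrac18$, so Theorem 2.1 gives convergence for $-\tfrac12<\tau<\tfrac32$. At the endpoint $\tau=\tfrac32$, with $\gamma=1$, the iterates $(x^{(k)};y^{(k)};z^{(k)})$ run

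$$\big(-\tfrac32;-\tfrac52;4\big)\ \to\ (0;0;-2)\ \to\ (-2;-2;6)\ \to\ (0;0;-2)\ \to\ \cdots .$$

The approximate solutions alternate between $-4$ and $0$.

## 4. Concluding remarks

The hypotheses of the Balani–Beik theorem amount to the single inequality $\alpha\beta+(1+\beta)\delta(|\tau|+|1-\tau|)<1$, and the theorem follows by summing (2.1). The same hypotheses imply $\|A^{-1}\|<1$, so they never hold for an AVE with several solutions. Convergence in that setting was observed numerically in [2, Example 3.5] and is not addressed here.

## References

[1] H. Attouch, J. Bolte, and B.F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. *Math. Program.*, 137:91–129, 2013.

[2] F.B. Balani and F.P.A. Beik. A new class of fixed-point methods for solving absolute value equations. *Electron. J. Linear Algebra*, 42:484–498, 2026.

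[3] F.P.A. Beik. Revisiting convergence analysis of two-step iterative methods in the Kellogg-type iteration framework. *Mediterr. J. Math.*, 22(3):1–29, 2025.

[4] X. Li, C. Chen, and D. Han. A generalization of the relaxation-based matrix splitting iterative method for solving the system of generalized absolute value equations. arXiv:2312.10891, 2023.

[5] J. Liu, T. Luo, C. Chen, and D. Han. SOR-like iteration and FPI are consistent when they are equipped with certain optimal iterative parameters. arXiv:2412.12608, 2024.

[6] O.L. Mangasarian and R.R. Meyer. Absolute value equations. *Linear Algebra Appl.*, 419(2–3):359–367, 2006.

[7] S. Mollahasani and F.P.A. Beik. Absolute value equations with tensor product structure: Unique solvability and numerical solution. *Appl. Math.*, 67(5):657–674, 2022.

[8] S.B. Prešić. Sur une classe d'inéquations aux différences finies et sur la convergence de certaines suites. *Publ. Inst. Math. (Beograd) (N.S.)*, 5(19):75–78, 1965.

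[9] T. Smotzer and J. Buoni. Another HSS iteration method. *Numer. Algor.*, 97(2):889–896, 2024.

[10] D.M. Young. *Iterative Solution of Large Linear Systems*. Elsevier, New York, 2014.
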